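# K-Means-Type Algorithms with a Fixed Number of Clusters: Smoothed Convergence Time for the Minkowski Metrics with 2 ≤ P ≤ ∞

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The K-means-type algorithm stops after finitely many iterations for any metric. This paper asks how many iterations are needed, from the worst start, when the sum of Minkowski distances of exponent $P$ is minimized and the $m$ patterns in $[-1,1]^n$ carry Gaussian noise of deviation $\sigma\le1$. For $2\le P<\infty$, $n\ge2$, and $k$ clusters, the number is at most $(mn/\sigma)^{O(P+k)}$ with high probability. The linear growth of the degree in $P$ is shown to be necessary: for $P\ge14$, two clusters, and suitable arbitrarily large $m$, there is a data set all of whose perturbations by at most $m^{-4}$ per entry admit a run of $m^{P/80}$ iterations. For the Chebyshev metric no polynomial bound exists. With two clusters and $\sigma\le1/m$, a suitable data set has, with high probability, a start requiring $2^{\Omega(\sqrt m)}$ iterations, however the optimal centers are selected. In both lower bounds the dimension grows with $m$ and the start depends on the perturbed data.**

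*Index Terms*—**Chebyshev metric, cluster analysis, K-means convergence, Minkowski metric, smoothed analysis.**

## I. Introduction

A K-means-type algorithm alternately sends each pattern to its nearest center and moves each center to an optimal position for its cluster. Squared Euclidean distances give the usual K-means method, and unsquared ones give Cooper's location-allocation method [2]. Selim and Ismail [1] proved finite convergence for an arbitrary dissimilarity, and then studied how the Minkowski metrics affect the point reached. Their treatment of local optimality is reexamined in [3]. The convergence argument shows that no partition is repeated, which bounds the number of iterations only by $k^m$.

For the quadratic metric the speed of convergence is well studied. The worst case is superpolynomial [4], and is exponential even in the plane when $k$ grows with $m$ [5]. These examples are fragile. In the smoothed model of Spielman and Teng [6], where the data receive a small Gaussian perturbation, Arthur and Vassilvitskii [7] obtained a polynomial bound for fixed $k$. Arthur, Manthey, and Röglin [8] obtained one for all $k$. Weaker smoothed bounds are available for Bregman divergences [9] and for the Hartigan–Wong method [10].

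All of these analyses use the fact that a center is the mean of its cluster. They leave open whether fast convergence, like finite convergence, is independent of the metric. We show that it is not, and we determine how it depends on the Minkowski exponent $P\ge2$ when $k$ is fixed.

For finite $P$, the number of iterations is with high probability polynomial in $m$, $n$, and $1/\sigma$. The best possible degree of the polynomial is $\Theta(P)$ as $P\to\infty$. The lower bound holds throughout a neighborhood of inverse polynomial radius, and its runs have unique centers and no ties. For $P=\infty$ the smoothed number of iterations is $2^{\Omega(\sqrt m)}$ with only two clusters, under every rule for choosing among optimal centers. Hence the theorem of [8] has no counterpart for general norms. As in [7] and [8], the start is the worst one for the perturbed data.

Section II fixes the notation. Section III collects properties of perturbed patterns, from which the upper bound is derived in Section IV. Section V describes a slow discrete process. It is simulated for finite $P$ in Section VI and for the Chebyshev metric in Section VII. Section VIII concludes.

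## II. Mathematical Formulation

Let $x_1,\dots,x_m\in R^n$ be the patterns, where $n\ge2$, and let $2\le k\le m$. We write $\|u\|=(\sum_l|u_l|^P)^{1/P}$, with $\|u\|=\max_l|u_l|$ for $P=\infty$. The Euclidean norm is written $|u|$. Throughout, $P\ge2$, so $\|u\|\le|u|$. The objective, for a partition $C_1,\dots,C_k$ and centers $z_1,\dots,z_k$, is

$$f=\sum_{i=1}^k f_{C_i}(z_i),\qquad f_C(z)=\sum_{x\in C}\|x-z\|.$$

An *optimal center* of $C$ is a minimizer of $f_C$.

*Algorithm 1:*

i) Choose $k$ initial centers.

ii) Assign each pattern to a nearest center. A pattern already assigned moves only if another center is strictly nearer. Stop if nothing changes. Discard empty clusters.

iii) Replace each center by an optimal center of its cluster, and return to ii).

An *iteration* consists of steps ii) and iii). Every reassignment lowers $f$, so no partition occurs twice.

For finite $P$, the function $f_C$ is strictly convex on each line that misses some pattern of $C$. The optimal center is therefore unique unless $C$ is collinear. On randomly perturbed data only clusters of two patterns are ambiguous, and for these we take the midpoint. For $P=\infty$ any choice is allowed.

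*Definition 1:* The patterns are *$\sigma$-perturbed*, $0<\sigma\le1$, if they are obtained from fixed points of $[-1,1]^n$ by adding independent $N(0,\sigma^2)$ variables to all entries.

For finite $P$, put $\langle t\rangle=\operatorname{sign}(t)|t|^{P-1}$. For $u\ne0$, put $\hat u=u/\|u\|$. The gradient $g(u)$ of the norm has entries $\langle\hat u_l\rangle$. Its dual norm is 1, so $n^{-1/2}\le|g(u)|\le1$. The second derivative of the norm at $u$ in direction $v$ is

$$\frac{P-1}{\|u\|}\sum_{l=1}^n|\hat u_l|^{P-2}\bigl(v_l-(g(u)\cdot v)\,\hat u_l\bigr)^2. \tag{1}$$

This is at most $(P-1)|v|^2/\|u\|$.

## III. Properties of Perturbed Patterns

In this section and the next, $P$ is finite, the patterns are $\sigma$-perturbed, and $\beta\in(0,1)$ is the permitted failure probability. Put

$$\gamma=\left(\frac{\sigma\beta}{10mn}\right)^4,\qquad V=[-2\gamma^{-1/4},2\gamma^{-1/4}]^n .$$

The Euclidean diameter of $V$ is at most $1/\gamma$.

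The symbol $\Lambda$ denotes a quantity $\gamma^{-CP}$, where the absolute constant $C$ may change from one occurrence to the next. Thus $\Lambda$ absorbs fixed powers of $m$, $n$, $P$, and $1/\sigma$. By (1), the derivative of $g$ is bounded by $\Lambda$ wherever $\|u\|\ge\gamma/2$. We also put

$$\eta=\gamma^{C_1(P+k)},\qquad\delta=\eta^4,$$

where the absolute constant $C_1$ is large compared with all the constants $C$.

*Lemma 1:* With probability at least $1-\beta/2$, the following hold.

a) All patterns lie in $\frac12V$.

b) Any two patterns differ by more than $2\gamma$ in every coordinate.

c) In the projection on any two coordinates, no three patterns are within Euclidean distance $\gamma$ of one line.

d) For distinct patterns $x,x',x''$, the distances $\|x-x'\|$ and $\|x-x''\|$ differ by more than $4\gamma$.

*Proof:* By Chebyshev's inequality, a) fails with probability less than $\beta/10$. Each instance of b) fails with probability at most $4\gamma/\sigma$. If c) fails, one projected pattern is within $2\gamma$ of the line through two others. Each such event has probability at most $4\gamma/\sigma$.

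For d), fix $x$ and $x''$. Where coordinate $l$ of $x'-x$ has the largest modulus, we have $|g_l(x'-x)|\ge1/n$. This region meets each line parallel to axis $l$ in two half-lines. Summing over $l$, the distance $\|x'-x\|$ falls in a given interval of length $8\gamma$ with probability at most $16\gamma n^2/\sigma$.

The total for b)–d) is at most $24m^3n^2\gamma/\sigma<\beta/10$. ∎

We assume a)–d) from now on, and bound the probabilities of further bad events jointly with them. By a), every optimal center lies in $\frac12V$.

A point $x$ is *clear of $z$ in coordinate $l$* if $|x_l-z_l|\ge\gamma$. By b), for each $z$ and $l$ at most one pattern is not clear.

*Lemma 2:* If $C$ has at least five patterns and optimal center $z$, then $f_C(y)-f_C(z)\ge|y-z|^2/\Lambda$ for all $y\in V$.

*Proof:* Let $y\in V$ not be a pattern, and let $|v|=1$. Choose $l$ with $|v_l|\ge n^{-1/2}$, and any $l'\ne l$. Three patterns of $C$ are clear of $y$ in both coordinates. Project on these coordinates. By c), one of the three, say $x$, is farther than $\gamma$ from the line through $y$ with direction $(v_l,v_{l'})$.

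Put $u=x-y$. Then $(v_l,v_{l'})$ is at distance at least $\gamma^2/\sqrt n$ from every multiple of $(u_l,u_{l'})$. Also $|\hat u_l|,|\hat u_{l'}|\ge\gamma^2$. Hence (1) is at least $1/\Lambda$. The convex function $f_C$ thus has second derivative at least $1/\Lambda$ at all but finitely many points of any segment in $V$. ∎

*Definition 2:* A pattern $x$ is *tied* between $y$ and $y'$ if $|y-y'|\ge\eta^2$ and

$$\bigl|\,\|x-y\|-\|x-y'\|\,\bigr|\le\eta|y-y'| .$$

*Lemma 3:* Except with probability $2\gamma$, the following holds for $h=2$ and for $h=k$. Given any $h$ points of $V$, at most $5hn$ patterns are tied between some two of them.

*Proof:* Fix distinct $y,y'\in V$. Write $y'=y+dv$ with $d>0$ and $|v|=1$, and choose $l$ with $|v_l|\ge n^{-1/2}$. For a point $x$ off the line through $y$ and $y'$, put

$$\phi(t)=\|x-y-tv\|,\qquad \Delta(x)=\frac{\phi(0)-\phi(d)}{d}.$$

The derivative of $\Delta$ in direction $v$ is $(\phi'(d)-\phi'(0))/d\ge0$.

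Let $E$ be the set of $x\in V$ that are clear of $y$ in coordinate $l$ and satisfy $|\Delta(x)|\le4\eta$. We claim that the derivative is at least $1/\Lambda$ on $E$. This is immediate if $\phi'(d)-\phi'(0)\ge1/(4\sqrt n)$. Otherwise $|\phi'|\le1/(2\sqrt n)$ on $[0,d]$, because the mean of $\phi'$ there is $-\Delta(x)$. Term $l$ of (1) then gives $\phi''\ge1/\Lambda$ on $[0,\min(d,\gamma/2)]$, and the claim follows.

Since $\Delta$ is monotone in direction $v$, almost every line in that direction meets $E$ in a set of length at most $\Lambda\eta$. A given pattern therefore lies in $E$ with probability at most $\Lambda\eta$.

Now round the $h$ points to a Euclidean $\eta^3$-net of $V$ with at most $(\Lambda\eta^{-3})^n$ elements. At most $hn$ patterns fail to be clear of some rounded point in some coordinate. Every other tied pattern lies in the set $E$ of a rounded pair. The failure probability is thus at most

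$$(\Lambda\eta^{-3})^{hn}(mh^2\Lambda\eta)^{4hn}\le(\Lambda\eta)^{hn}\le\gamma .\qquad∎$$

*Definition 3:* A vector $\omega\in\{-1,0,1\}^m$ is *balanced at $z$* if it has at most $10kn$ nonzero entries, $\|x_j-z\|\ge\gamma$ whenever $\omega_j\ne0$, and

$$\Bigl|\sum_{j:\,\omega_j\ne0}\omega_j\,g(x_j-z)\Bigr|\le\eta .$$

*Lemma 4:* Let $n\ge12$. Except with probability $\gamma$, no two linearly independent vectors are balanced at the same point of $V$.

*Proof:* Suppose $\omega$ and $\omega'$ are independent and balanced at $z$. Round $z$ to an $\eta$-net. The two sums remain at most $\Lambda\eta$ in length.

Consider the matrix with rows $\omega$ and $\omega'$. It keeps rank two when any one column is deleted. Otherwise some combination of the rows with coefficients in $\{-1,0,1\}$ would have exactly one nonzero entry, contrary to $|g|\ge n^{-1/2}$. Hence the matrix has either three pairwise independent columns or two disjoint independent pairs of columns.

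There are at most $n$ pairs $(j,l)$ such that $x_j$ is not clear of $z$ in coordinate $l$. By averaging, there are independent columns $j,j'$ that account for at most $2n/3$ of them. Thus at least $4n/3$ of the $2n$ entries of $x_j$ and $x_{j'}$ are clear.

Solve the two approximate equations for $g(x_j-z)$ and $g(x_{j'}-z)$. These vectors are within $\Lambda\eta$ of vectors determined by $z$, $\omega$, $\omega'$, and the other patterns. Round $\|x_j-z\|$ to a multiple $r$ of $\eta$. Then $\langle(x_{jl}-z_l)/r\rangle$ lies in a determined interval of length $\Lambda\eta$. This expression increases with $x_{jl}$, and its derivative is at least $1/\Lambda$ where the entry is clear. Each clear entry of $x_j$ is thus confined to a set of length $\Lambda\eta$. The same holds for $x_{j'}$.

Fix $z,\omega,\omega',j,j'$, the two rounded distances, and the set of clear entries. Conditionally on the other patterns, the event has probability at most $(\Lambda\eta)^{4n/3}$. The sum over all choices is at most

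$$(\Lambda/\eta)^{n+2}(2m+1)^{20kn}m^2\,4^n(\Lambda\eta)^{4n/3}\le(\Lambda m^{40k}\eta^{1/6})^n\le\gamma .\qquad∎$$

We next use these properties to limit the number of consecutive iterations with little progress.

## IV. Polynomial Convergence for Finite $P$

The plan is that of [7]: few patterns lie near the boundaries, and a cluster whose center barely moves has few possible compositions. Lemmas 2–4 replace the formula for the mean. One further difficulty is that a center may rest on a pattern and remain there while its cluster changes.

*Definition 4:* Let $Z^*=(z_i^*)$ consist of at most $k$ points of $\frac12V$. A partition $(C_i)$ is *close to $Z^*$* if:

i) it is a nearest-center partition for some distinct points $y_i$ with $|y_i-z_i^*|\le\delta$, and

ii) each $C_i$ with at least five patterns has its optimal center within Euclidean distance $\delta$ of $z_i^*$.

*Lemma 5:* Under the conclusions of Lemmas 1, 3, and 4, at most $m^{O(k)}$ partitions are close to any one $Z^*$.

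*Proof:* Call $C_i$ *small* if it has at most four patterns. A larger cluster is *pinned* if it contains a pattern $x$, its pin, with $\|x-z_i^*\|<\gamma$. It is *free* otherwise. At the cost of a factor $(3m^4)^k$, fix the types of all clusters and the contents of the small ones.

By b), the pins are determined by $Z^*$. By d), any other pattern in a pinned cluster belongs to the cluster of its nearest pin. So the partition is determined by its free clusters.

If $C_i$ is free, the gradient of $f_{C_i}$ vanishes at its optimal center. Therefore

$$\Bigl|\sum_{x\in C_i}g(x-z_i^*)\Bigr|\le\Lambda\delta. \tag{2}$$

There are two cases for the index $i$.

*Case 1: $|z_i^*-z_{i'}^*|<\eta^2$ for some $i'\ne i$.* Let $v$ be the Euclidean unit vector from $y_i$ toward $y_{i'}$. For $x\in C_i$ we have $\|x-y_i\|\le\|x-y_{i'}\|$, so convexity gives $g(x-y_{i'})\cdot v\le0$. Hence $g(x-z_i^*)\cdot v\le\Lambda\eta^2$. Together with (2), this yields $|g(x-z_i^*)\cdot v|\le\Lambda\eta^2$ for every $x\in C_i$. All of $C_i$ is then tied between $z_i^*$ and $z_i^*+\eta^2v$. By Lemma 3, $|C_i|\le10n$.

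*Case 2: there is no such $i'$.* Suppose a pattern belongs to cluster $i$ in one close partition and to cluster $i'\ne i$ in another. Its distances to $z_i^*$ and $z_{i'}^*$ differ by at most $2\delta\le\eta^3$. It is therefore one of the at most $5kn$ patterns tied between points of $Z^*$.

Let $n<12$. Each cluster in Case 1 has $m^{O(1)}$ possible compositions. The clusters in Case 2 are determined by the assignment of at most $55k$ patterns. This gives the bound.

Let $n\ge12$. In both cases, two compositions of a free cluster differ in at most $10kn$ patterns. By (2), the difference of their indicator vectors is balanced at $z_i^*$. Three distinct zero-one vectors are never collinear, so three compositions would contradict Lemma 4. Thus the free clusters can be chosen in at most $2^k$ ways. ∎

*Theorem 6:* There is an absolute constant $C$ with the following property. Let $2\le P<\infty$ and $n\ge2$, and let the patterns be $\sigma$-perturbed. With probability at least $1-\beta$, Algorithm 1 stops from every start within

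$$\left(\frac{mn}{\sigma\beta}\right)^{C(P+k)}$$

iterations.

*Proof:* The conclusions of Lemmas 1, 3, and 4 hold together with probability at least $1-\beta$. Centers commute with translations. By translating one of two disjoint clusters, we see that their centers are almost surely distinct.

Choose an integer $L=m^{O(k)}$ exceeding $(m^4+1)^k$ times the bound of Lemma 5. Put $\epsilon=(\delta/L)^2/\Lambda$, with $\Lambda$ as in Lemma 2. Consider $L$ consecutive iterations, other than the first and the last, in which no cluster is discarded. Suppose they lower $f$ by at most $\epsilon$ in total.

By Lemma 2, an update for a cluster of at least five patterns moves its center by at most $\delta/L$. Any other update places the center at one of at most $m^4$ positions.

For a given iteration of the block, let $z_i^*$ be the position of center $i$ after its latest earlier update of the second kind within the block. If there is none, take its position at the beginning of the block. The partition produced by this iteration is close to $Z^*$. There are at most $(m^4+1)^k$ possible $Z^*$, and the $L$ partitions are distinct. This contradicts Lemma 5.

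Every such block therefore lowers $f$ by more than $\epsilon$. After the first iteration $f\le m/\gamma$, and fewer than $k$ clusters are ever discarded. The number of iterations is at most $L(m/(\gamma\epsilon)+k+2)=\gamma^{-O(P+k)}$. ∎

The next two sections show that the term $P$ in the exponent is necessary.

## V. A Slow Counter

The process below has $N$ levels, each of which makes the level beneath it run twice. This doubling principle is that of Vattani [5]. We need a version governed by linear threshold rules.

A *state* is a vector $c\in\{0,\dots,13\}^N$. There is a *switch* $(i,s)$ for each $1\le i\le N$ and $1\le s\le13$. It is *on* if $s\le c_i$. Define

$$(\chi(0),\dots,\chi(13))=(-1,-2,-1,0,1,2,1,0,-1,-2,-1,0,1,2)$$

and $\varepsilon_s=\chi(s)-\chi(s-1)\in\{-1,1\}$. The *load* of level $i$, for $0\le i\le N$, is

$$p_i=c_i+\chi(c_{i+1})\in[-2,15],$$

where $c_0=0$ and $\chi(c_{N+1})$ is read as 1. In the next state, switch $(i,s)$ is on exactly when

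$$\mu_{is}=20(p_i-s)+\varepsilon_s(p_{i-1}-\tau_{is})>0. \tag{3}$$

For $i\ge2$, we take $\tau_{is}=-1/2$ if $s\in\{1,9\}$ and $\tau_{is}=27/2$ if $s\in\{5,13\}$. For all other switches we take $\tau_{is}=-5/2$ if $\varepsilon_s=1$ and $\tau_{is}=31/2$ if $\varepsilon_s=-1$, which makes the second term of (3) positive.

The second term always has modulus between $1/2$ and $35/2$. Hence $|\mu_{is}|\ge1/2$, and the second term decides the sign only when $s=p_i$. The switches that are on therefore again describe a state, and the new value of $c_i$ is at most $\max(p_i,0)$.

*Lemma 7:* Started at $c=0$, the state changes in each of the first $2^N$ steps.

*Proof:* We prove the following by induction on $i$. Suppose that $c_i=0$ at some time, and that $\chi(c_{i+1})=1$ from then until $c_i$ first equals 13. Then $c_i$ does reach 13, and needs at least $2^i$ steps to do so.

During this period $p_i=c_i+1$. So $c_i$ advances by one if the second term of (3) is positive for $s=c_i+1$, and waits otherwise. For $i=1$ it advances 13 times without waiting. For $i\ge2$ it can wait only at 0, 4, 8, and 12.

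At $c_i\in\{0,8\}$ we have $p_{i-1}=c_{i-1}-1$. Thus $c_{i-1}$ descends to zero, and $c_i$ advances exactly when $c_{i-1}=0$. In the next three states $\chi(c_i)\le0$, so $c_{i-1}$ is still zero when $c_i$ arrives at 4 or 12. There $\chi(c_i)=1$, and $c_i$ advances exactly when $c_{i-1}=13$. By induction, each of these two waits is finite and lasts at least $2^{i-1}$ steps.

Apply the statement with $i=N$. A state that is unchanged by one step never changes again, so this cannot occur before $c_N=13$. ∎

## VI. Growth of the Degree with $P$

Consider a pattern with one entry equal to 1 and another equal to $a<1$. The second entry affects its norm only at order $a^P$. Entries of inverse polynomial size thus provide about $P\log m$ separate scales that survive perturbation, and we place one level of the counter at each scale. For such small terms to decide an assignment, the two centers must agree very precisely in the dominant coordinate of the pattern. We obtain this agreement by the choice of the initial partition.

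Let $k=2$ and $14\le P\le M$, where $M$ is a large integer. Asymptotic notation refers to $M\to\infty$ and is uniform in $P$. Put

$$b=M^{-4},\qquad B=M^5,\qquad N=\lfloor\tfrac P2\log_{20}M\rfloor,\qquad T=\lceil P\log_{3/2}M\rceil .$$

For $0\le i\le N$ and $1\le t\le T$, define positive numbers by

$$a_i^P=20^iM^{-P},\qquad \lambda_i=\frac{a_i^Pb}{B(P-1)},\qquad d_t^{P-1}=h_t=\frac{(2/3)^t}{M}.$$

Then $M^{-1}\le a_i\le M^{-1/2}$, $d_t\ge M^{-2}$, and $h_T\le M^{-P-1}$.

There are *soft* coordinates $\pi_0,\dots,\pi_N$. The other coordinates are grouped in *planes*: one plane $(\zeta,\zeta')$ and, for each switch $j$, the planes $(u_j,u_j')$ and $(q_{jt},q_{jt}')$, $1\le t\le T$. The *amplitude* $a(l)$ of a coordinate is $a_i$ for $l=\pi_i$ and 1 otherwise. Let $e(l)$ be the unit vector of coordinate $l$. The nominal centers are $z_1^0=2b\,e(\zeta)$ and $z_2^0=-z_1^0$.

There are three kinds of patterns.

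1) *Crosses.* A cross on $(l',l)$ in cluster $\kappa$ consists of $B$ copies of each of the four points
$$z_\kappa^0\pm b\,e(l')\pm a(l)\,b\,e(l).$$
Each cluster has a cross on every plane and on every pair $(\zeta',\pi_i)$.

2) *Digits.* For each $j$ and $t$ there are the two patterns $\pm(e(q_{jt})+d_t\,e(u_j))$, one in each cluster. The sign of the one in $C_1$ will be chosen below.

3) *Mobile patterns.* For each switch $j=(i,s)$ there are the two patterns
$$x_j^\pm=e(u_j)\pm\bigl(a_i\,e(\pi_i)+\varepsilon_sa_{i-1}\,e(\pi_{i-1})+r_j\,e(\zeta)\bigr).$$
If the switch is on, then $x_j^+\in C_1$ and $x_j^-\in C_2$. If it is off, they are exchanged.

Let $a_i\nu_i$ be the sum of the $\pi_i$ entries of the mobile patterns in $C_1$. Then $|\nu_i|\le26$, and $\nu_i-2p_i$ is an integer independent of the state. We may therefore define $r_j$ by requiring, in every state,

$$\tfrac12(\lambda_i\nu_i+\varepsilon_s\lambda_{i-1}\nu_{i-1})+4b\langle r_j\rangle=\lambda_{i-1}\mu_{is}. \tag{4}$$

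The number $4b\langle r_j\rangle$ is a bounded integer multiple of $\lambda_{i-1}/2$. Hence $|r_j|^{P-1}=O(a_i^P/B)$, and either $r_j=0$ or $|r_j|\ge M^{-2}$.

All patterns lie in $[-1,1]^n$, with $n\le M^3$ and $M^5\le m\le M^8$. From now on, every entry is perturbed arbitrarily by at most $M^{-16}$.

Let $\Omega_\kappa$ be the box of points $z$ with

$$z_l=z^0_{\kappa l}+\frac{a(l)\,b}{BP}\,y_l,\qquad|y_l|\le100 .$$

The *pull* of a pattern $x$ on coordinate $l$ is $g_l(x-z)=-\partial\|x-z\|/\partial z_l$. We estimate it on $\Omega_\kappa$ for the crosses of cluster $\kappa$, and on the convex hull of $\Omega_1\cup\Omega_2$ for the other patterns.

The *support* of a cross pattern is $\{l',l\}$. The support of any other pattern is the set of its nonzero coordinates before perturbation. Outside the support, $|x_l-z_l|\le M^{-3}\|x-z\|$. Computing every distance on the support alone therefore changes any sum of pulls by at most

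$$mnM^{-3(P-1)}\le M^{-2P}. \tag{5}$$

The following estimates refer to these truncated distances.

Take an unperturbed cross pattern with signs $s',s$ in coordinates $l',l$. Write $a=a(l)$, $X=1-s'y_{l'}/(BP)$, and $Y=1-sy_l/(BP)$. Its pulls on $l'$ and $l$ are

$$\frac{s'X^{P-1}}{(X^P+a^PY^P)^{1-1/P}}\qquad\text{and}\qquad\frac{s\,a^{P-1}Y^{P-1}}{(X^P+a^PY^P)^{1-1/P}} .$$

Apart from the factor $a^{P-1}$, these functions of $(y_{l'}/B,\,y_l/B)$ have uniformly bounded first and second derivatives. The perturbation shifts their arguments by at most $B^{-2}$. Expand to first order and sum over the cross. The constant and mixed terms cancel, and the total pulls on $l'$ and $l$ are

$$-\rho(a)\,a^Py_{l'}+O(1/B)\qquad\text{and}\qquad-a^{P-1}\bigl(\rho(a)\,y_l+O(1/B)\bigr), \tag{6}$$

where $\rho(a)=4(1-1/P)(1+a^P)^{-2+1/P}\in[0.9,4]$. Put $H=\rho(1)BP/b$. The same expansion shows that the cost of a cross on a plane has Hessian $H(I+o(1))$.

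Next let $x$ be a digit or mobile pattern, with unperturbed position $\bar x$. On its support, $|\bar x_l|\ge M^{-2}$ and $|z_l|\le3b$. Since $PbM^2\to0$, we have $|x_l-z_l|^P=(1+o(1))|\bar x_l|^P$. Its pull on a coordinate $l$ of the support is therefore

$$(1+o(1))\langle\bar x_l\rangle. \tag{7}$$

For $j=(i,s)$, the same estimate gives the pull of $x_j^\pm$ on $u_j$ more precisely as

$$\phi_j+o(a_i^P),\qquad\phi_j=(1+a_i^P+a_{i-1}^P)^{-1+1/P}. \tag{8}$$

*Lemma 8:* For every state and every choice of digit signs, $C_\kappa$ has a unique optimal center $z_\kappa$, and it lies in $\Omega_\kappa$. Moreover,

$$a_i^{P-1}\bigl(z_1(\pi_i)-z_2(\pi_i)\bigr)=\tfrac12\lambda_i(\nu_i+o(1)).$$

Also $z_\kappa(q_{jt})=\pm(1+o(1))/H$, with the sign of the corresponding digit in $C_\kappa$.

*Proof:* On a face $y_l=\pm100$, the crosses pull inward with strength at least $(90-o(1))\,a(l)^{P-1}$, by (6). The other patterns pull with strength at most $27a(l)^{P-1}$, by (5) and (7). The minimum of $f_{C_\kappa}$ over $\Omega_\kappa$ is therefore attained in the interior, and it is global by convexity. The minimizer is unique because $C_\kappa$ is not collinear.

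Setting the total pulls to zero gives the two formulas, since $\rho(a_i)=4(1-1/P)(1+o(1))$. ∎

*Lemma 9:* The digit signs can be chosen so that $z_1(u_j)-z_2(u_j)=o(\lambda_i)$ for every switch $j=(i,s)$ and every state.

*Proof:* Fix $j$, and consider the $T+1$ planes that belong to it. Let $\Psi_\kappa$ be the sum of the truncated distances to the crosses and digits of $C_\kappa$ on these planes, minus $\phi_ju_j$. This function depends on the signs of the digits of $j$, but not on the state or on other digits.

The digits contribute $O(PT)=o(H)$ to its Hessian. The Hessian is therefore $H(I+o(1))$ on the box, in operator norm. As in Lemma 8, the minimizer is interior. This also holds for minimization over the other variables with $u_j$ fixed.

Let $U_\kappa$ be the value of $u_j$ at the minimizer. By (5) and (8), the gradient of $\Psi_\kappa$ at the true center has length $o(a_i^P)$. Since $a_i^P/H=\Theta(\lambda_i)$, we obtain

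$$z_\kappa(u_j)=U_\kappa+o(\lambda_i)$$

in every state. It remains to make $G=U_1-U_2$ small.

Minimize $\Psi_\kappa$ over all variables except $u_j$. The resulting function has second derivative $H(1+o(1))$. The planes separate when $u_j$ is fixed, so each digit contributes its own summand. By (7), that summand has derivative $\mp(1+o(1))h_t$ when the digit has sign $\pm$. Consequently, changing sign $t$ from $-$ to $+$ raises $G$ by $(4+o(1))h_t/H$, whatever the other signs are.

When all signs are equal, (6) gives

$$HU_\kappa=\phi_j\pm(1+o(1))\sum_th_t+O(1/B),$$

with opposite signs in the two clusters. Thus $G<0$ when all signs are $-$, and $G>0$ when all are $+$.

List the sign vectors in lexicographic order. Each step raises one sign $t$ and lowers all later ones. Since $\sum_{t'>t}h_{t'}=2(h_t-h_T)$, the step increases $G$ by at most

$$\frac4H\bigl(1.1h_t-1.8(h_t-h_T)\bigr)\le\frac{8h_T}H .$$

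The first vector with $G\ge0$ therefore has $G\le8h_T/H=o(\lambda_0)$. ∎

*Theorem 10:* There is an absolute constant $M_0$ such that the following holds for all $P\ge14$ and all integers $M\ge\max(P,M_0)$. There are $m$ patterns in $[-1,1]^n$, with $M^5\le m\le M^8$ and $n\le M^3$, such that every perturbation by at most $M^{-16}$ per entry admits a start from which Algorithm 1 with $k=2$ performs at least $m^{P/80}$ iterations. In these iterations the optimal centers are unique and no pattern is equidistant from them.

*Proof:* Choose the digit signs by Lemma 9, and consider the partition of any state. A cross pattern is within $2b$ of its own center and at least $(3-o(1))b$ from the other, so it stays.

For the remaining patterns we use the mean value theorem. The difference $\|x-z_2\|-\|x-z_1\|$ is the inner product of $z_1-z_2$ with the pulls at an intermediate point. Coordinates outside the support contribute at most $M^{-2P}=o(\lambda_0)$.

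For a digit, coordinate $q_{jt}$ contributes $(2+o(1))/H$ in favor of its own cluster, and $u_j$ contributes $o(1/H)$. It stays.

For a mobile pattern, (4), (7), and Lemmas 8 and 9 give

$$\|x_j^\pm-z_2\|-\|x_j^\pm-z_1\|=\pm\lambda_{i-1}\bigl(\mu_{is}+o(1)\bigr).$$

Since $|\mu_{is}|\ge1/2$, the assignment step produces the partition of the next state.

Start from the centers of state zero. By Lemma 7 there are at least $2^N\ge M^{P/10}\ge m^{P/80}$ iterations. ∎

The permitted perturbations include all those of size at most $m^{-4}$. With probability tending to one, they also include Gaussian noise with $\sigma=m^{-5}$. In that case $mn/\sigma\le m^7$, so a high-probability bound $(mn/\sigma)^D$ requires $D\ge P/560$. With Theorem 6, the best degree for two clusters is $\Theta(P)$.

The construction needs noise that is small compared with $1/P$. The case $P=\infty$ requires a different one.

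## VII. The Chebyshev Metric

Here the small scales come from sums of the perturbations themselves. The next lemma is a form of Lueker's theorem on random subset sums [11]. Its proof follows the covering argument of [11] and [12].

*Lemma 11:* Let $T$ be even, and let $X_1,\dots,X_T$ be independent standard normal variables. With probability $1-e^{-\Omega(T)}$, every number of modulus at most $T/100$ is within $2e^{-T/50}$ of a subset sum of the $X_t$.

*Proof:* Put $\epsilon=e^{-T/50}$, $J=[-1/2,1/2]$, and $S_0=[-\epsilon,\epsilon]$. Let

$$S_t=J\cap\bigl(S_{t-1}\cup(S_{t-1}+X_t)\bigr).$$

Every point of $S_t$ is within $\epsilon$ of a subset sum.

If $S_{t-1}$ has length $v$, the gain in length is at most $v$. Its conditional expectation is at least $v(1-v)/5$, because the normal density exceeds $1/5$ on $[-1,1]$. The quantity $1/v-1$ falls by at least the gain divided by $2v^2$. Its expectation is therefore multiplied by at most $0.9$ at each step.

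By Markov's inequality, this quantity is below $\epsilon$ at time $T/2$, except with probability $e^{-T/100}$. Every point of $J$ is then within $2\epsilon$ of a subset sum of the first half of the variables.

With probability $1-e^{-\Omega(T)}$, the second half contains at least $T/25$ values in each of $[1/4,1/2]$ and $[-1/2,-1/4]$. Subtracting such values one at a time brings any target of modulus at most $T/100$ into $J$. ∎

*Theorem 12:* Let $P=\infty$ and $k=2$. For every sufficiently large $N$ there are $m=\Theta(N^2)$ points in $[-1,1]^n$, $n\le m$, with the following property. If they are $\sigma$-perturbed with $0<\sigma\le1/m$, then with probability $1-e^{-\Omega(N)}$ there is a start from which Algorithm 1 performs at least $2^N$ iterations, whichever optimal centers are selected in step iii).

*Proof:* We construct entries in $[-5,5]$ and divide by 5 at the end. In these units $\sigma\le5/m$. Put $T=200N$ and $\lambda_i=20^{i-N}\sigma/30$.

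*Step 1: patterns and coordinates.* Level $i$, $0\le i\le N$, is *owned* by cluster 1 if $i$ is odd and by cluster 2 otherwise. Switch $(i,s)$ is represented by four *mobile* patterns. They belong to the owner of $i$ when it is on, and to the owner of $i-1$ when it is off. All other patterns come in *pairs*, with one member in each cluster.

The *working* coordinates are $\pi_0,\dots,\pi_N$, a coordinate $v_x$ for each mobile pattern $x$, and the chain coordinates defined below. We use the same symbols for the coordinates of a center. A *literal* is a working coordinate or its negative.

Each pattern has a *support* of one or two literals. Its entry is $-4$ in a coordinate that occurs positively in the support, $4$ in one that occurs negatively, and zero in the other working coordinates. A mobile pattern $x$ has support $\{v_x\}$. After perturbation,

$$\|x-z\|\ge\max_{A\in\operatorname{supp}x}(4+A+\alpha_{x,A}), \tag{9}$$

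where the $\alpha_{x,A}$ are independent $N(0,\sigma^2)$ variables. Let $L_\kappa$ be the sum of the right sides over $C_\kappa$.

Each pair also has a *private* coordinate, in which its members have entries $5$ and $-5$. Four pairs are designated as *guards*. Two of them have entry $2$, and two have entry $-2$, in all private coordinates other than their own. All remaining private entries are zero.

*Step 2: chains.* A *chain* has new coordinates $w_0,\dots,w_T$. In each cluster it has two prescribed literals $A$ and $A'$, its *ends*. Put $w_{-1}=A$ and $w_{T+1}=A'$. The chain consists of:

- a pair with support $\{w_{t-1},w_t\}$ for each $0\le t\le T+1$;
- a pair with support $\{-w_t\}$ for each $0\le t\le T$.

In the two end pairs, each member uses the end prescribed for its own cluster. In the pairs of the first kind with $1\le t\le T$, we will choose which member goes to which cluster. All other pairs are placed in advance.

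Fix a cluster. For its member $x$ of pair $t$ of the first kind, put $\xi_t=\alpha_{x,w_{t-1}}-\alpha_{x,w_t}$. Call $\Gamma=\sum_t\xi_t$ the *offset* of the chain. Up to a constant, the chain contributes to $L_\kappa$

$$A'+\sum_{t=0}^{T+1}\max(w_{t-1}-w_t+\xi_t,\,0).$$

The minimum over the chain coordinates is

$$\max(A+\Gamma,\,A'). \tag{10}$$

It is attained exactly when the numbers $w_{t-1}-w_t+\xi_t$ are all nonnegative or all nonpositive. In that case

$$|w_t-A|\le|A-A'+\Gamma|+\sum_{t'}|\xi_{t'}|. \tag{11}$$

Level $i$ receives the chains listed below, with the stated ends and *target* offsets in its owner. In the other cluster, all of these chains have ends $(\pi_i,-\pi_i)$.

a) For each integer $r\in[-13,13]$, take two chains with ends $(\pi_i,-\pi_i)$ and target $-2r\lambda_i$.

b) Let $x$ be a mobile pattern of a switch $(i,s)$ or $(i+1,s)$. Put $(A_x,\theta_x)=(-\pi_i,\theta_{is})$ in the first case and $(A_x,\theta_x)=(\varepsilon_s\pi_i,0)$ in the second. Take two chains with ends $(v_x,A_x)$ and target $-\theta_x$, and two with ends $(-v_x,-A_x)$ and target $\theta_x$.

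To define $\theta_{is}$, put $\nu_i=p_i-2$ for $i<N$ and $\nu_N=p_N-1$. Let $\theta_{is}$ be the constant for which, in every state,

$$\lambda_i\nu_i+\varepsilon_s\lambda_{i-1}\nu_{i-1}-\theta_{is}=\lambda_{i-1}\mu_{is}. \tag{12}$$

All targets have modulus at most $\sigma$. Each level has fewer than 500 chains, so $m=\Theta(N^2)$ and $n\le m$. The unperturbed points do not depend on $\sigma$.

*Step 3: choice of the offsets.* Begin with a fixed placement of the pairs. The offset of a chain in its owner is then normal with mean zero and variance $2(T+2)\sigma^2$. Its modulus is at most $\sigma T/100$, except with probability $e^{-\Omega(T)}$.

Exchanging the members of pair $t$, $1\le t\le T$, adds an $N(0,4\sigma^2)$ variable to the offset. These $T$ variables are independent. Lemma 11 covers all targets at once, so their dependence on the initial offset does not matter.

With probability $1-e^{-\Omega(N)}$, we can thus place the pairs so that the offset of every chain in its owner is within

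$$4\sigma e^{-4N}\le\lambda_0/5000$$

of its target. With probability $1-e^{-\Omega(N)}$, all perturbations are also at most $m^{-3/4}$ in modulus. Then $\sum_t|\xi_t|=o(1)$ for each chain in both clusters. We assume both events and keep this placement.

*Step 4: minimizers of $L_\kappa$.* Fix a state, and eliminate the chain coordinates by (10). What remains of $L_\kappa$ separates over the levels. A level not owned by $\kappa$ contributes a constant plus a sum of terms $|\pi_i+\Gamma/2|$. Thus $\pi_i=o(1)$ at a minimizer.

Consider an owned level, and suppose first that the targets are met exactly. Put $u_x=v_x-A_x-\theta_x$ for the patterns in b). The sum of the $A_x$ over those patterns that lie in $C_\kappa$ is $-4\nu_i\pi_i$. Up to a constant, the level therefore contributes

$$2\sum_{r=-13}^{13}|\pi_i-r\lambda_i|-4\nu_i\pi_i+\sum_x\bigl(2|u_x|+\mathbf 1[x\in C_\kappa]\,u_x\bigr).$$

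Here $\nu_i$ is an integer in $[-13,13]$, and the slopes in $\pi_i$ on the two sides of $\lambda_i\nu_i$ are $-2$ and $2$. The expression thus exceeds its minimum by at least $|\pi_i-\lambda_i\nu_i|+\sum_x|u_x|$.

The errors in the offsets change the expression uniformly by at most $\lambda_0/10$. Every actual minimizer therefore satisfies

$$|\pi_i-\lambda_i\nu_i|+\sum_x|u_x|\le\lambda_0/5. \tag{13}$$

By (11), all its working coordinates are $o(1)$.

*Step 5: optimal centers.* Extend a minimizer of $L_\kappa$ by setting each private coordinate to $\pm3/2$, with the sign of the member of that pair in $C_\kappa$. Every deviation of a pattern of $C_\kappa$ outside its support is then at most $7/2+o(1)$. So (9) is an equality throughout $C_\kappa$, and $f_{C_\kappa}$ and $L_\kappa$ have the same minimum.

It follows that *every* optimal center minimizes $L_\kappa$ and makes (9) an equality for each member. In particular, it satisfies (13), and each member is at distance $4+o(1)$ from it. The guards then force all its private coordinates to have modulus at most $2+o(1)$.

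*Step 6: the assignment.* The two members of a pair are at distance at least $10-o(1)$ from each other. Each is therefore at distance at least $6-o(1)$ from the other center, and stays.

The distance from a mobile pattern $x$ to either center is $4+v_x+\alpha_{x,v_x}$, evaluated at that center. Let $x$ belong to switch $(i,s)$. By (12) and (13), its distance to the center owning $i-1$, minus its distance to the center owning $i$, is within $2\lambda_0/5$ of $\lambda_{i-1}\mu_{is}$. The latter has modulus at least $\lambda_0/2$.

The assignment step thus produces the partition of the next state, for every choice of optimal centers. Start from optimal centers for state zero and apply Lemma 7. ∎

Both lower bounds extend, with changed constants, to any fixed $k>2$. It suffices to add $k-2$ patterns at a large constant distance from the rest, start them as singleton clusters, and rescale.

## VIII. Conclusion

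The convergence time of K-means-type algorithms depends strongly on the metric, even after random perturbation. For fixed $k$ and finite $P\ge2$, it is polynomial with high probability in every dimension $n\ge2$, and the best degree grows linearly with $P$. For the Chebyshev metric it can be $2^{\Omega(\sqrt m)}$, and no rule for selecting optimal centers prevents this.

Several questions are not settled here. The exponent in Theorem 6 depends on $k$, and the theorem does not bound the expectation. The range $1\le P<2$ is not treated. Finally, the slow starts are fitted to the perturbed data, so the lower bounds do not apply to random initialization.
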